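\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}[section]

\newcommand{\Sseed}{S_{seed}}
\newcommand{\Supd}{S_{upd}}
\newcommand{\pex}{{\cal P}_{ex}}
\newcommand{\pup}{{\cal P}_{upd}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dg}{\mathrm{diag}}

\begin{document}

\title{On the optimality of low-rank column updates \\
of constraint preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns the cost of solving a system with the Schur complement $AG^{-1}A^T$ of a KKT matrix when a {\em seed} Schur complement $AH^{-1}A^T$ has already been factorized. A known updating rule corrects the seed in the columns of $A$ with the most extreme ratios $H_{ii}/G_{ii}$. We ask whether the seed can be put to better use. We prove that, for every pair $H,G$ and every accuracy, this rule combined with the conjugate gradient method is optimal up to constant factors, in the worst case over $A$, among all randomized algorithms based on products with $A$ and $A^T$ and solves with the seed. We then determine the worst case that an interior point method can produce. After the duality gap of a problem with $n$ variables has been halved along the central path, the optimal number of products and solves for a fixed accuracy is of order $n^{2/3}$. By contrast, every method that only multiplies by the two Schur complements and solves with the seed needs order $n/\sqrt{\log n}$, which is also the cost of reusing the seed unchanged.
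\end{abstract}

\section{Introduction\label{sec:intro}}

Interior Point (IP) methods spend most of their time on linear systems whose matrices change, from one iteration to the next, only through a diagonal term. When a factorization costs much more than a solve with its factors, it is natural to factorize one matrix of the sequence, the {\em seed}, and to adapt it to the systems that follow.

The techniques proposed for this purpose differ in the information they use. Some treat the new matrix as a black box and learn a correction from its products with vectors. Examples are limited-memory quasi-Newton preconditioners \cite{mn}, spectral corrections \cite{ggm} and randomized low-rank preconditioners \cite{ftu}. Others exploit the form of the matrix and correct the seed in a few columns of the constraint matrix. This idea goes back to the partial updating of Karmarkar \cite{ka} and was developed as a preconditioning technique in \cite{bsz,wol}. Further ways of saving factorizations in IP methods are studied in \cite{cg,ef,gs}.

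In this paper we consider the convex quadratic programming (QP) problem
\begin{equation}\label{QP}
\mbox{minimize } \ \frac12 x^TQx+c^Tx \quad \mbox{subject to } \ Ax=h, \ \ x\ge0,
\end{equation}
with $Q$ symmetric positive semidefinite and $A\in\mathbb{R}^{m\times n}$ of rank $m$. The expensive part of a constraint preconditioner (CP) for its KKT systems is a Schur complement $AG^{-1}A^T$, with $G$ diagonal. Bellavia, De Simone, di Serafino and Morini \cite{bddm} approximate it by correcting a seed $AH^{-1}A^T$ in the columns with the $q_1$ largest and the $q_2$ smallest ratios $H_{ii}/G_{ii}$. They bound the spectrum of the preconditioned matrix in terms of the remaining ratios, and choose $q_1$ and $q_2$ experimentally. Their rule selects the columns without looking at $A$ or at anything learned by the iterative solver. We ask how much is lost in this way, in comparison with the best possible use of the seed.

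We measure cost by the number of products with $A$ or $A^T$ and of solves with the seed. Our first result is that, in the worst case over $A$, only a constant factor is lost. This holds separately for each pair $H,G$ and each accuracy, and against all adaptive randomized algorithms. The optimal cost, and a rank that attains it, can be read off from the sorted ratios.

We then turn to the pairs $H,G$ generated by an IP method. Their distance is measured by a number $N$, which is of order $n$ when the duality gap is halved. For the accuracy $\varepsilon$, the optimal worst-case cost is of order $N^{2/3}\log^{1/3}(1/\varepsilon)$. For a fixed accuracy, the worst-case number $K$ of Conjugate Gradient (CG) iterations with the updated preconditioner obeys
$$
K\,(K+q_1)\,(q_2+\log N)\asymp N^2 .
$$
Thus plain reuse of the seed costs $N/\sqrt{\log N}$, and we prove that no black-box technique improves this order. Column updates are therefore better, by a power of $N$, than all techniques of the first kind.

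On the side of upper bounds, the closest work is that of Nesterov and Nemirovskii \cite[Chapter~8]{nn}. They bound the change of the weights along the central path, and use this bound to combine partial updating with iterative solvers. Lemma~\ref{lem:budget} below is a primal-dual form of their inequality, and the upper bounds in Theorems~\ref{th:cond} and \ref{th:cost}(i) are routine consequences of it. Our contribution lies in the matching lower bounds and in the exact order of the CG count.

Lower bounds for deterministic linear solvers are classical \cite{ne}. For randomized solvers, Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw} showed that polynomial accuracy requires a number of products proportional to the dimension. A bound for matrices with large outlying eigenvalues, sharp up to logarithmic factors, is derived from theirs in \cite{dlnr}. The reduction to block Krylov methods of \cite{cdlln} leads to the right dependence on the accuracy (see \cite{dem}), but in a dimension at least quadratic in the number of products. These results do not answer our question. We must allow solves with the seed and products with the factors $A$ and $A^T$, and we need a dimension proportional to the number of products, since each dimension uses up some outlying ratios. We borrow from \cite{bhsw} the idea of conditioning a random matrix on the queries. We apply it to a random unitary matrix, and control the progress of the solver through a determinant.

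The rest of the paper has four sections. Section~\ref{sec2} recalls the update, defines the cost model and analyzes a model problem. Section~\ref{sec3} proves optimality for given $H$ and $G$. Section~\ref{sec4} deals with matrices generated by IP methods, and Section~\ref{sec5} comments on the scope of the results.

Throughout, $\|\cdot\|$ is the 2-norm, $\|y\|_S=(y^TSy)^{1/2}$, $e_i$ is the $i$th coordinate vector and $\one$ is the vector of ones. Logarithms are natural and $\log^+t=\max\{0,\log t\}$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute. Arithmetic is exact.

\section{Updated constraint preconditioners\label{sec2}}

Let $x$ and $s$ be the primal variables and the dual slacks at an IP iterate, and let $\Theta=\dg(s_i/x_i)$. The KKT matrix and its CP are
$$
{\cal A}=\begin{bmatrix}Q+\Theta&A^T\\A&0\end{bmatrix},\qquad
\pex=\begin{bmatrix}G&A^T\\A&0\end{bmatrix},
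$$
where $G$ is the diagonal part of $Q+\Theta$. They coincide if $Q$ is diagonal. By block elimination, a system with $\pex$ is equivalent, up to one product with $A$ and one with $A^T$, to a system
\begin{equation}\label{sys}
Sy=f,\qquad S=AG^{-1}A^T .
\end{equation}
By the {\em error} of an approximate solution $\hat y$ we mean $\|\hat y-y\|_S/\|y\|_S$.

Let $H$ be the counterpart of $G$ at the seed iterate and let $\Sseed=AH^{-1}A^T$. We number the variables so that the ratios $\gamma_i=H_{ii}/G_{ii}$ are nondecreasing. For integers $q_1,q_2\ge0$ with $q=q_1+q_2<n$, the update of \cite{bddm}, with both of its thresholds equal to 1, is
$$
\Supd=AJ^{-1}A^T,\qquad
J_{ii}=\begin{cases}
G_{ii}&\mbox{if } i>n-q_1 \mbox{ and } \gamma_i>1,\\
G_{ii}&\mbox{if } i\le q_2 \mbox{ and } \gamma_i<1,\\
H_{ii}&\mbox{otherwise},
\end{cases}
$$
with $J$ diagonal. The updated CP, $\pup$, has $\Supd$ in place of $S$ in the block factorization of $\pex$, so that $\pup^{-1}\pex$ is similar to $\dg(I,\Supd^{-1}S)$. In turn, $\Supd^{-1}S$ is similar to
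\begin{equation}\label{compr}
V^T(JG^{-1})V,\qquad \mbox{where } V=J^{-1/2}A^T\Supd^{-1/2},\quad V^TV=I .
\end{equation}
Hence, as shown in \cite{bsz,bddm}, its eigenvalues satisfy
\begin{equation}\label{interval}
\min\{1,\gamma_{q_2+1}\}\le\lambda\le\max\{1,\gamma_{n-q_1}\}.
\end{equation}

We apply CG to (\ref{sys}), starting from zero, with the preconditioner $\Supd$. After $k$ iterations the error is the minimum of $\|p(\Supd^{-1}S)y\|_S/\|y\|_S$ over the polynomials $p$ of degree at most $k$ with $p(0)=1$. If the eigenvalues lie in $[a,b]$, a scaled Chebyshev polynomial bounds it by
\begin{equation}\label{cheb}
2\exp(-k\,\delta(b/a)),\qquad
\delta(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac{2}{\sqrt\kappa},\qquad \delta(1)=\infty .
\end{equation}
We compare this procedure with the following class of algorithms.

\begin{definition}\label{def}
A {\em call} is the product of $A$, $A^T$ or $\Sseed^{-1}$ with a vector. Let $k_0\ge0$, $k\ge1$ and $0<\varepsilon\le1/2$. A {\em $(k_0,k,\varepsilon)$-solver} for a class of matrices $A$ is a randomized algorithm that is given $m$, $H$ and $G$, makes at most $k_0$ calls, then receives $f$, makes at most $k$ further calls and returns $\hat y$. For every $A$ in the class and every $f\ne0$, its error must be at most $\varepsilon$ with probability at least $1/2$. A {\em black-box} solver is defined in the same way, except that its calls are products with $S$, $\Sseed$ or $\Sseed^{-1}$.
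\end{definition}

The calls may be chosen adaptively, by any measurable rule, and all other computation is free. The first $k_0$ calls account for building a preconditioner. By the Sherman--Morrison--Woodbury formula, the update takes at most $2q$ calls to build, and each CG iteration then takes three. In all our lower bounds $\Sseed=I$, so access to the factors of the seed would not help.

\subsection{Analysis of a model problem}

The lower bounds for general solvers come from the system $(I-\rho U)z=f$, with $U$ a Haar distributed unitary matrix. We use two standard facts. First, if $\zeta$ is uniform on the unit circle, then Jensen's formula and subharmonicity give
\begin{equation}\label{jensen}
\E\log|1+\omega\zeta|=\log^+|\omega|,\qquad \E\log\|u+\zeta u'\|\ge\log\|u\|
\end{equation}
for every scalar $\omega$ and all vectors $u,u'$. Second, if $u$ is uniform on the unit sphere of $\mathbb{C}^p$ and $P$ is an orthogonal projector of rank $p'\ge1$, then $\|Pu\|^2$ has a beta distribution and
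\begin{equation}\label{beta}
\E\log\|Pu\|^2=-\sum_{i=p'}^{p-1}\frac1i .
\end{equation}

\begin{lemma}\label{lem:haar}
Let $\delta>0$, $\rho=\eu^{-\delta}$, $\nu=\lceil1/\delta\rceil$ and $d\ge2(k_0+k+\nu+1)$. Let $U\in\mathbb{C}^{d\times d}$ be a Haar unitary matrix, let $f$ be independent of $U$ and uniform on the unit sphere of $\mathbb{C}^d$, and let $z=(I-\rho U)^{-1}f$. Suppose that a deterministic algorithm computes $k_0$ products with $U$ or $U^*$, then receives $f$, computes $k$ further products and returns $\hat z$. Then
$$
\E\log^+\frac{\|z\|}{\|z-\hat z\|}\le6+8(k+1)\delta .
$$
\end{lemma}

\begin{proof}
At any stage the algorithm knows $U$ on a complex subspace ${\cal D}$, and hence $U^*$ on ${\cal R}=U{\cal D}$. We may assume that each query is either a unit vector $v\in{\cal D}^\perp$, with answer $w=Uv$, or a unit vector $w\in{\cal R}^\perp$, with answer $v=U^*w$. We call these queries forward and backward. By induction and the invariance of Haar measure, conditionally on the history, $U$ restricted to ${\cal D}^\perp$ is a Haar distributed isometry onto ${\cal R}^\perp$. So the answer is uniform on the unit sphere of ${\cal R}^\perp$ or of ${\cal D}^\perp$, respectively. In particular, its law does not change if it is multiplied by an independent uniform phase $\zeta$. We shall add $\nu$ queries to those of the algorithm. Before each query, $p=\dim{\cal D}^\perp$ then satisfies $p-2\ge d/2$.

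{\em The reduced system.}
Since $\mathrm{Re}\,u^*(I-\rho U)u>0$ for $u\ne0$, the subspaces ${\cal D}^\perp$ and $(I-\rho U){\cal D}$ are complementary. Let $\Pi$ be the projector onto the first along the second, and set
$$
r=\Pi f,\qquad B=\rho\,\Pi|_{{\cal R}^\perp}:{\cal R}^\perp\to{\cal D}^\perp .
$$
Let $z_\perp$ be the orthogonal projection of $z$ on ${\cal D}^\perp$. Applying $\Pi$ to $(I-\rho U)z=f$ gives
\begin{equation}\label{reduced}
z_\perp-BUz_\perp=r .
\end{equation}
We mark with a prime the quantities after a new pair $w=Uv$ is revealed. As $\Pi(I-\rho U)v=v-Bw$, we have
\begin{equation}\label{rec}
\Pi'=\left(I-\frac{(v-Bw)v^*}{1-v^*Bw}\right)\Pi .
\end{equation}

We claim that $\|B\|\le\rho$ at all stages. Initially $B=\rho I$. If $u\in{\cal R}^\perp$ is orthogonal to $w$ and $\omega=v^*Bu/(1-v^*Bw)$, then (\ref{rec}) gives $B'u+\omega v=B(u+\omega w)$. Since $B'u\perp v$, we get $\|B'u\|^2+|\omega|^2\le\rho^2(\|u\|^2+|\omega|^2)$, which proves the claim. By (\ref{reduced}), $\|r\|$ is bounded too, so the expectations below are well defined.

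{\em The determinant.}
In orthonormal bases that start with $w$ and with $v$, the matrix $B'$ is the Schur complement of the leading entry of $B-vw^*$. Therefore
$$
|\det B'|=|\det B|\,\frac{|1-w^*B^{-1}v|}{|1-v^*Bw|} .
$$
We average over the phase of the answer, using (\ref{jensen}) and $|v^*Bw|<1$. The conditional expectation of $\log|\det B'|$ is then at least $\log|\det B|$. By induction, $B$ is almost surely invertible, and $\Delta=-\log|\det B|>0$ satisfies
\begin{equation}\label{det}
\E\,\Delta\le d\delta
\end{equation}
at all stages.

{\em The residual.}
We show that, for each query made after $f$ is received,
\begin{equation}\label{step}
\E\left[\,\log\|r'\|^2 \mid \mbox{history}\,\right]\ge\log\|r\|^2-\frac{1+8\Delta}{p-2}.
\end{equation}
In the proof of (\ref{step}) all expectations are conditional, and by homogeneity we take $\|r\|=1$. On ${\cal D}^\perp$ define $P=I-vv^*$ and $M=(v^*r)I-rv^*$. From (\ref{rec}),
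$$
(1-v^*Bw)\,r'=Pr+MBw .
$$
By (\ref{jensen}), $\log|1-v^*Bw|$ has mean zero. So we must bound $\E\log\|Pr+MBw\|^2$ from below.

For a backward query, replacing $v$ by $\zeta v$ preserves $P$ and multiplies $M$ by $\bar\zeta$. By (\ref{jensen}) and (\ref{beta}), the expectation is at least $\E\log(1-|v^*r|^2)=-1/(p-1)$.

For a forward query, $P$ and $M$ are fixed. Let $\alpha=\|Pr\|$. From $M=(v^*r)P-(Pr)v^*$ we obtain
$$
MM^*=(1-\alpha^2)P+(Pr)(Pr)^* .
$$
Thus the singular values of $M$ are 1, then $\sqrt{1-\alpha^2}$ repeated $p-2$ times, and 0, and $Pr$ is a multiple of the first left singular vector. Let $b_1,\dots,b_p$ be orthonormal left singular vectors of $B$, and let $u$ be uniform on the unit sphere of $\mathbb{C}^p$. Define
$$
\phi(\tau)=\E\log\Big\|Pr+\sum_{i=1}^p\eu^{\tau_i}u_iMb_i\Big\|^2 .
$$
The quantity to be bounded is $\phi(\hat\tau)$, where the $\hat\tau_i<0$ are the logarithms of the singular values of $B$; their sum is $-\Delta$. As a function of $\tau\in\mathbb{C}^p$, $\phi$ is plurisubharmonic and depends only on $\mathrm{Re}\,\tau$. Hence it is convex on $\mathbb{R}^p$.

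At $\tau=0$, the singular value decomposition of $M$ shows that the squared norm is distributed as
$$
|\alpha+u_1|^2+(1-\alpha^2)(1-|u_1|^2)\,\xi,\qquad
\xi=\frac{|u_2|^2+\dots+|u_{p-1}|^2}{|u_2|^2+\dots+|u_p|^2}\le1 .
$$
This is at least $\xi\,|1+\alpha u_1|^2$, because $|\alpha+u_1|^2+(1-\alpha^2)(1-|u_1|^2)=|1+\alpha u_1|^2$. By (\ref{jensen}) and (\ref{beta}), $\phi(0)\ge-1/(p-2)$. On the other hand, the concavity of the logarithm gives
$$
\phi(e_i/2)\le\log\Big(\alpha^2+\frac{\|M\|_F^2+(\eu-1)\|Mb_i\|^2}{p}\Big)
\le\log\Big(1+\frac{\eu}{p}\Big)\le\frac3p .
$$
The point $\tilde\tau=-\hat\tau/(2\Delta)$ is a convex combination of the points $e_i/2$, so $\phi(\tilde\tau)\le3/p$. Since $\hat\tau+2\Delta\tilde\tau=0$, convexity yields
$$
\phi(\hat\tau)\ge(1+2\Delta)\phi(0)-2\Delta\phi(\tilde\tau)\ge-\frac{1+8\Delta}{p-2},
$$
and (\ref{step}) is proved.

When $f$ is received it is independent of $\Pi$. Write $f=f_\perp+f_{\cal D}$ with $f_\perp\in{\cal D}^\perp$ and $f_{\cal D}\in{\cal D}$. Then $r=f_\perp+\Pi f_{\cal D}$, and averaging over the phase of $f_{\cal D}$ gives $\E\log\|r\|^2\ge\E\log\|f_\perp\|^2\ge-2k_0/d$. By (\ref{det}) and (\ref{step}), after $l\le k+\nu$ further queries $r$ is almost surely nonzero and
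\begin{equation}\label{res}
\E\log\|r\|^2\ge-\frac{2(k_0+l)}{d}-16\,l\delta\ge-1-16\,l\delta .
\end{equation}

{\em The error.}
When the algorithm stops, we make one forward query so that $\hat z\in{\cal D}$. Let $\eta=\|z_\perp\|$ at this stage. Then $\eta\le\|z\|$ and $\eta\le\|z-\hat z\|$, so it suffices to bound $\E\log(\|z\|/\eta)$. We make $\nu-1$ more forward queries, each in the direction of the current $r$. The resulting vectors $r_0,\dots,r_{\nu-1}$ are mutually orthogonal and lie in the space ${\cal D}^\perp$ that defines $\eta$. At every stage (\ref{reduced}) gives $\|z_\perp-r\|\le\|z_\perp\|$, that is, $2\,\mathrm{Re}\,r^*z\ge\|r\|^2$. By Bessel's inequality,
$$
\eta^2\ge\frac14\sum_{j=0}^{\nu-1}\|r_j\|^2\ge\frac\nu4\prod_{j=0}^{\nu-1}\|r_j\|^{2/\nu}.
$$
We apply (\ref{res}) with $l=k+1+j$ and use $(\nu-1)\delta\le1$, obtaining
$$
\E\log\eta^2\ge\log(\nu/4)-9-16(k+1)\delta .
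$$
Finally, $z=\sum_{j\ge0}\rho^jU^jf$ and $\zeta U$ is distributed as $U$. Hence $\E\|z\|^2=1/(1-\rho^2)\le1+1/(2\delta)\le3\nu/2$, and
$$
2\,\E\log(\|z\|/\eta)\le\log6+9+16(k+1)\delta ,
$$
which implies the assertion.
\end{proof}

To transfer the lemma to Schur complements, we identify $\mathbb{C}^d$ with $\mathbb{R}^{2d}$. Then $U$ is a real orthogonal matrix and $U^*$ becomes $U^T$. For $0<a<b$ let
\begin{equation}\label{SU}
A_U=\frac12\begin{bmatrix}I-U&I+U\end{bmatrix}\in\mathbb{R}^{2d\times4d},\qquad
S_U=A_U\,\dg(bI_{2d},aI_{2d})\,A_U^T .
\end{equation}
A product with $A_U$ or $A_U^T$ takes one product with $U$ or $U^T$. Moreover $A_UA_U^T=I$ and
\begin{equation}\label{SUfact}
S_U=\frac{a+b}{2}I-\frac{b-a}{4}(U+U^T)=c_0(I-\rho U)(I-\rho U)^T,
\end{equation}
where $c_0=(\sqrt a+\sqrt b)^2/4$ and $\rho=\exp(-\delta(b/a))$.

\begin{theorem}\label{th:model}
Let $k_0\ge0$, $k\ge1$, $0<\varepsilon\le1/2$, and let $d$, $a$ and $b$ satisfy
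\begin{equation}\label{param}
d=600(k_0+k),\qquad \delta(b/a)=\frac{\log(1/\varepsilon)}{128\,k}.
\end{equation}
Let $S=\dg(S_U,S_1)$, with $S_1$ positive definite and independent of $U$, and let ${\cal U}$ be a set of unitary matrices of Haar measure at least $15/16$. Then no randomized algorithm that makes $k_0$ products with $U$ or $U^T$ before receiving the right-hand side, and $k$ products afterwards, solves (\ref{sys}) with error at most $\varepsilon$, with probability at least $1/2$, for every $U\in{\cal U}$ and every right-hand side.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists, and let $L=\log(1/\varepsilon)$. Take $U$ and $f$ as in Lemma~\ref{lem:haar} and the right-hand side $(f,0)$. We prepare 32 independent copies of the algorithm and use them for iterative refinement from $\hat y=0$. Each copy is applied to the current residual, and its output is added to $\hat y$ with the step length that minimizes the error. This step length and the new residual cost two more products.

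The error never increases, and each successful copy multiplies it by at most $\varepsilon$. For $U\in{\cal U}$ the expected number of successes is at least 16. So the final error $\hat\varepsilon$ satisfies $\E\log(1/\hat\varepsilon)\ge15L$.

Let $\hat y_1$ be the first block of $\hat y$ and let $\hat z=c_0(I-\rho U)^T\hat y_1$. By (\ref{SUfact}), $\|z-\hat z\|\le\hat\varepsilon\|z\|$. We have used $32k_0$ products before receiving $f$ and $32(k+2)+1\le97k$ afterwards. Since $\nu\le185k$, the dimension $d$ is large enough for Lemma~\ref{lem:haar}, which we apply to each outcome of the internal randomness. It gives
$$
15L\le6+8\cdot98\,k\,\delta(b/a)=6+\frac{49}{8}L .
$$
Thus $L\le48/71<\log2$, a contradiction.
\end{proof}

\section{Optimality of the update for given weights\label{sec3}}

In this section $H$ and $G$ are arbitrary positive definite diagonal matrices. Multiplying $H$ by a scalar only rescales the seed and costs nothing, so we normalize the median ratio: $\gamma_{\lceil n/2\rceil}=1$. By (\ref{interval}), for $q_1=q_2=j<n/2$ the spectrum of $\Supd^{-1}S$ lies in $[\gamma_{j+1},\gamma_{n-j}]$. We set
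$$
\kappa_j=\gamma_{n-j}/\gamma_{j+1}.
$$
The next theorem says that the update can replace any solver, at the price of constant factors.

\begin{theorem}\label{th:main}
Suppose that, for given $H$, $G$ and $m$, there is a $(k_0,k,\varepsilon)$-solver for the class of all $m\times n$ matrices of rank $m$, and that $\min\{m,n-m\}\ge3600(k_0+k)$. Let $j=2400(k_0+k)$. Then
\begin{equation}\label{mainineq}
\delta(\kappa_j)>\frac{\log(1/\varepsilon)}{128\,k}.
\end{equation}
Consequently, the update with $q_1=q_2=j$, followed by $256k$ CG iterations, has error at most $\varepsilon$ for every $A$ and $f$.
\end{theorem}

\begin{proof}
Let $d=600(k_0+k)$, so that $j=4d<n/2$. If (\ref{mainineq}) fails, we can choose $a=\gamma_{j+1}$ and $b\in(a,\gamma_{n-j}]$ that satisfy (\ref{param}). We embed the model problem by a simple case of the construction of Fan and Pall \cite{fp}.

Let $\Lambda=HG^{-1}$. For $i\le4d$ we have $\gamma_i\le a<b\le\gamma_{n+1-i}$. Hence the span of $e_i$ and $e_{n+1-i}$ contains a unit vector $z_i$ such that $z_i^T\Lambda z_i=b$ if $i\le2d$, and $z_i^T\Lambda z_i=a$ otherwise. These vectors have disjoint supports, so $Z=[z_1,\dots,z_{4d}]$ satisfies
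$$
Z^TZ=I,\qquad Z^T\Lambda Z=\dg(bI_{2d},aI_{2d}).
$$
Since $0\le m-2d\le n-8d$, we can form a matrix $E$ from $m-2d$ distinct rows of $I_n$ with indices in $\{4d+1,\dots,n-4d\}$. Set
$$
A=\begin{bmatrix}A_UZ^T\\E\end{bmatrix}H^{1/2}.
$$
Then $\Sseed=I$ and $S=\dg(S_U,E\Lambda E^T)$. Each call takes at most one product with $U$ or $U^T$, so the solver contradicts Theorem~\ref{th:model}.

This proves (\ref{mainineq}). By (\ref{cheb}), the error after $256k$ iterations is at most $2\varepsilon^2\le\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:main}
For all $H$, $G$, $m$ and $\varepsilon\le1/2$, the least total number of calls $k_0+k$ of a solver for the $m\times n$ matrices of rank $m$ is, up to absolute constant factors,
\begin{equation}\label{formula}
\min\left\{m,\ \ n-m+1,\ \ \min_{0\le j<n/2}\Big(1+j+\frac{\log(1/\varepsilon)}{\delta(\kappa_j)}\Big)\right\}.
\end{equation}
\end{corollary}

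\begin{proof}
The lower bound follows from Theorem~\ref{th:main}: either $\min\{m,n-m\}<3600(k_0+k)$ or (\ref{mainineq}) holds.

The update attains the third term, by (\ref{cheb}). The first term is attained by reading the rows of $A$. For the second, apply the projector $I-H^{-1}A^T\Sseed^{-1}A$ to $n-m$ independent Gaussian vectors. This gives, almost surely, a basis $W$ of $\ker A$. Compute
$$
u_0=H^{-1}A^T\Sseed^{-1}f,\qquad u=u_0-W(W^TGW)^{-1}W^TGu_0 .
$$
Then $Au=f$ and $W^TGu=0$, so $Gu=A^Ty$ and $y=\Sseed^{-1}AH^{-1}Gu$. This takes $3(n-m)+4$ calls.
\end{proof}

\begin{remark}
{\rm The inner minimum in (\ref{formula}) is found by one pass over the sorted ratios, which the update computes anyway. A systematic choice of the rank is left to future work in \cite{bddm}. In the present cost model, (\ref{formula}) supplies one that is optimal up to a constant factor.}
\end{remark}

\section{Updating along the interior point iterations\label{sec4}}

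We now let $H$ and $G$ come from two strictly feasible primal-dual points $(x,s)$ and $(x',s')$ of (\ref{QP}). Let $\mu=x^Ts/n$, $\mu'=x'^Ts'/n$ and $\sigma=\mu'/\mu$. We assume that both points lie in the usual wide neighbourhood of the central path \cite{w}, that is, $x_is_i\ge\beta\mu$ and $x_i's_i'\ge\beta\mu'$ for all $i$, where $0<\beta\le1$. Define
$$
\psi(\gamma)=\gamma^{1/2}+\gamma^{-1/2}-2,\qquad
N=n\left(\frac{1+\sigma}{\beta\sqrt\sigma}-2\right).
$$
The function $t\mapsto\psi(\eu^t)$ is even and convex, and vanishes at 0. On the central path $\beta=1$ and $N=n\psi(\sigma)$; for example, $N\approx0.12\,n$ if $\sigma=1/2$. In this section the seed is not rescaled.

The first lemma is a form of the inequality in \cite[Chapter~8]{nn}. We include its short proof.

\begin{lemma}\label{lem:budget}
The ratios satisfy $\sum_{i=1}^n\psi(\gamma_i)\le N$.
\end{lemma}

\begin{proof}
By feasibility, $(x'-x)^T(s'-s)=(x'-x)^TQ(x'-x)\ge0$. With $\hat\gamma_i=x_i's_i/(x_is_i')$, this gives
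$$
n(\mu+\mu')\ge\sum_i(x_i's_i+x_is_i')
=\sum_i\sqrt{x_is_ix_i's_i'}\,\big(\psi(\hat\gamma_i)+2\big)
\ge\beta\sqrt{\mu\mu'}\sum_i\big(\psi(\hat\gamma_i)+2\big).
$$
Since $Q_{ii}\ge0$, the ratio $\gamma_i$ lies between 1 and $\hat\gamma_i$. Hence $\psi(\gamma_i)\le\psi(\hat\gamma_i)$.
\end{proof}

Our lower bounds will hold already for $Q=0$ and $\beta=1$. We call {\em central instance} a linear program with $n$ variables, together with two points of its central path such that $\sigma<1$ and $n\psi(\sigma)=N$. The next lemma shows that Lemma~\ref{lem:budget} is essentially the only restriction on such instances. Here the variables are not sorted by their ratios.

\begin{lemma}\label{lem:real}
Let $N>0$, and let $\Lambda_0=\dg(g_1,\dots,g_{n_0})$ be positive definite, with $2n_0<n$ and $2\sum_i\psi(g_i)\le N$. For every matrix $A_0$ with $n_0$ columns and orthonormal rows there is a central instance with
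$$
A=\begin{bmatrix}2^{-1/2}\,[\,A_0\ \ {-A_0}\ \ 0\,]\\[1mm] u^T\end{bmatrix},\qquad
H=I,\qquad G^{-1}=\dg(\Lambda_0,\Lambda_0,gI),
$$
for some vector $u$ and scalar $g$, such that
$$
\Sseed=I,\qquad S=\dg(A_0\Lambda_0A_0^T,\;u^TG^{-1}u).
$$
The quantities $u$, $g$, $h$, $c$ and the two iterates do not depend on the entries of $A_0$.
\end{lemma}

\begin{proof}
Let $\sigma<1$ solve $n\psi(\sigma)=N$. Choose $g\ge1$ so that the diagonal entries $\gamma_i$ of $G^{-1}$ satisfy $\sum_i\psi(\gamma_i)=N$. Set $x=s=\one$, $x_i'=\sqrt{\sigma\gamma_i}$ and $s_i'=\sqrt{\sigma/\gamma_i}$. Then $x_i's_i'=\sigma$ and
$$
(x'-\one)^T(s'-\one)=\sqrt\sigma\,\Big(n\psi(\sigma)-\sum_i\psi(\gamma_i)\Big)=0 .
$$
As $s_n'<1$, we can define $u=(s'-\one)/\|s'-\one\|$. In each of the vectors $\one$, $x'$, $u$ and $G^{-1}u$ the first two blocks are equal, so the first block row of $A$ annihilates all four. This gives the stated forms of $\Sseed$ and $S$, and also $Ax'=A\one$. Moreover $s'-\one$ is in the range of $A^T$. Hence both points lie on the central path of the linear program with $c=\one$ and $h=A\one=(0,u^T\one)$.
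\end{proof}

\subsection{Condition number of the updated preconditioner}

Let $a\le1\le b$ be the endpoints in (\ref{interval}). Lemma~\ref{lem:budget} gives
\begin{equation}\label{ab}
(q_1+1)\psi(b)+(q_2+1)\psi(a)\le N .
\end{equation}
We write $\kappa(\cdot)$ for the ratio of the extreme eigenvalues. For $1\le q\le N/100$ and $n>4q+4$, the next theorem shows that the worst condition number is of order $(N/q)^4$, and that no other correction of rank $q$ improves this order.

\begin{theorem}\label{th:cond}
If $q_1=q_2=q/2$, then $\kappa=\kappa(\Supd^{-1}S)$ satisfies
$$
\kappa^{1/4}+\kappa^{-1/4}\le2+\frac{N}{q+2}.
$$
If $N>0$ and $n>4q+4$, there is a central instance on which, for every symmetric positive definite $\hat S$ with $\mathrm{rank}(\hat S-\Sseed)\le q$, the number $\hat\kappa=\kappa(\hat S^{-1}S)$ satisfies
$$
\hat\kappa^{1/4}+\hat\kappa^{-1/4}\ge2+\frac{N}{4q+4}.
$$
\end{theorem}

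\begin{proof}
By convexity, $\psi(b)+\psi(a)=\psi(b)+\psi(1/a)\ge2\psi(\sqrt{b/a})$. The first inequality now follows from (\ref{ab}) and $\kappa\le b/a$.

For the second, let $\gamma>1$ solve $\psi(\gamma)=N/(4q+4)$. Apply Lemma~\ref{lem:real} with $A_0=I_{2q+2}$ and $\Lambda_0=\dg(\gamma I_{q+1},\gamma^{-1}I_{q+1})$. The kernel of $\hat S-I$ has codimension at most $q$, so it contains eigenvectors of $S$ for both $\gamma$ and $\gamma^{-1}$. These are eigenvectors of $\hat S^{-1}S$ with the same eigenvalues, whence $\hat\kappa\ge\gamma^2$.
\end{proof}

\subsection{Number of CG iterations}

The condition number overestimates the number of iterations, because Lemma~\ref{lem:budget} also limits how many eigenvalues can be far from 1. We remove the large outliers in the classical way \cite{al}. For the small ones we look for a scale below which the spectrum is sparse, and this gains a logarithm.

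\begin{theorem}\label{th:cg}
Let $N\ge3$ and $q_1,q_2\le N/5$. Let $K$ be the positive root of
$$
K\,(K+q_1)\,(q_2+\log N)=N^2 .
$$
Then CG with the preconditioner $\Supd$ reaches error $1/2$ in $O(K)$ iterations. If $N\le n$, there are a central instance and a right-hand side for which it needs more than $K/128$ iterations.
\end{theorem}

\begin{proof}
Let $\ell=q_2+\log N$. Since $1\le\ell\le2N$, we have $1/3\le K\le N$.

We start with the upper bound. Let $l=\lceil K\rceil$ and define $b$ by
$$
\sqrt b=2+\frac{N}{q_1+l+1}=O\Big(\frac{N}{K+q_1}\Big).
$$
By Lemma~\ref{lem:budget}, at most $q_1+l$ ratios exceed $b$, and so at most $l$ diagonal entries of $JG^{-1}$ do. Let $\lambda_i$ be the eigenvalues of $\Supd^{-1}S$. By (\ref{compr}) and Cauchy's interlacing theorem, at most $l$ of them exceed $b$, and
\begin{equation}\label{small}
\sum_{\lambda_i<1}\psi(\lambda_i)\le N .
\end{equation}
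The polynomial $\prod_{\lambda_i>b}(1-\lambda/\lambda_i)$ annihilates the eigenvalues above $b$ and has modulus at most 1 on $[0,b]$. It remains to find $p$ with $p(0)=1$ and $|p(\lambda_i)|\le1/2$ for all $\lambda_i\le b$, of degree $O(\sqrt b\,N/\ell)=O(K)$.

By (\ref{ab}), $\lambda_i^{-1/2}\le2+N/(q_2+1)$ for all $i$. So the Chebyshev polynomial behind (\ref{cheb}) achieves this with degree $O(\sqrt b\,N/(q_2+1))$. We now achieve it with degree $O(\sqrt b\,N/\log N)$; the better of the two polynomials has the required degree.

Let $t_i=\sqrt{\lambda_i}$ and $F(t)=\sum_i\log^+(t/t_i)$. For $t_i\le1/4$ we have $1/t_i\le2\psi(\lambda_i)$. Hence (\ref{small}) gives
$$
\int_0^{1/4}\frac{F(t)}{t}\,\frac{dt}{t}\le\sum_{t_i\le1/4}\frac1{t_i}\le2N .
$$
The interval $[1/(4\sqrt N),1/4]$ has measure $\frac12\log N$ with respect to $dt/t$. It therefore contains a point $t_*$ with $F(t_*)\le4Nt_*/\log N$. The right-hand side is at least 1, so its ceiling $\nu$ is at most $8Nt_*/\log N$. The set ${\cal I}=\{i:t_i\le t_*/\eu\}$ has at most $F(t_*)\le\nu$ elements. For $t\ge t_*/\eu$,
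$$
\prod_{i\in{\cal I}}\Big|1-\frac{t^2}{t_i^2}\Big|
\le\Big(\frac{t}{t_*}\Big)^{2|{\cal I}|}\eu^{2F(t_*)}
\le\Big(\frac{\eu^2t}{t_*}\Big)^{2\nu}.
$$
Let $j=\lceil11\sqrt b/t_*\rceil$, let $T_j$ be the Chebyshev polynomial of degree $j$, and set
$$
\varphi(\lambda)=\frac{1-T_j(1-2\lambda/b)}{2j^2\lambda/b},\qquad
p(\lambda)=\varphi(\lambda)^\nu\prod_{i\in{\cal I}}\Big(1-\frac{\lambda}{\lambda_i}\Big).
$$
The polynomial $\varphi$ has degree $j-1$, $\varphi(0)=1$, and $0\le\varphi(t^2)\le t_*^2/(121t^2)$ for $0<t^2\le b$. Thus $p$ vanishes at $\lambda_i$ for $i\in{\cal I}$, and its modulus is at most $(\eu^4/121)^\nu\le1/2$ at the other eigenvalues in $[0,b]$. Its degree is at most $\nu j\le96\sqrt b\,N/\log N$. This proves the upper bound.

For the lower bound, let $k=\lfloor K/128\rfloor$. We may assume $k\ge1$, since one iteration is always needed. We now define
$$
\sqrt b=\frac{N}{8(K+q_1)},\qquad \sqrt a=\frac{\sqrt b}{2k},\qquad
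\lambda_i=a+(b-a)\sin^2\frac{i\pi}{2k},\quad i=0,\dots,k .
$$
Let $A_0=[\,I_{k+1}\ \ 0\,]$, with $q_1+q_2$ zero columns. Let $\Lambda_0$ consist of $\lambda_0,\dots,\lambda_k$, followed by $q_1$ entries $\max\{1,4b\}$ and $q_2$ entries $\min\{1,a/4\}$. Since $\lambda_i\ge bi^2/k^2$, the sum of $\psi$ over these entries is at most
$$
2(k+q_1)\sqrt b+\frac{k}{\sqrt b}\,(3+\log k+4q_2)
\le\frac N4+\frac{4k\ell}{\sqrt b}\le\frac N2 .
$$
Also $2(k+1+q_1+q_2)<N\le n$, so Lemma~\ref{lem:real} applies. At least $q_1$ ratios exceed $b$ and at least $q_2$ are below $a$. Hence the update selects only columns that vanish in the first $k+1$ rows of $A$. Both $S$ and $\Supd$ are then block diagonal, with leading blocks $\dg(\lambda_i)$ and $I$.

We finish with the standard worst-case right-hand side (cf.\ \cite{gr}). Let $(-1)^i\omega_i$, with $\omega_i>0$, be the value at 0 of the $i$th Lagrange polynomial for the nodes $\lambda_i$. Interpolating $T_k((b+a-2\lambda)/(b-a))$ gives
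$$
\sum_i\omega_i=T_k\Big(\frac{b+a}{b-a}\Big)=\cosh\Big(k\log\frac{2k+1}{2k-1}\Big)\le\cosh(\log3)=\frac53 .
$$
Take $f_i=\sqrt{\lambda_i\omega_i}$ in the leading block and 0 in the last position. If $p$ has degree at most $k$ and $p(0)=1$, then $\sum_i(-1)^i\omega_ip(\lambda_i)=1$. By the Cauchy--Schwarz inequality, the squared error is
$$
\frac{\sum_i\omega_i\,p(\lambda_i)^2}{\sum_i\omega_i}\ge\Big(\sum_i\omega_i\Big)^{-2}\ge\frac9{25}.
$$
So $k$ iterations do not suffice.
\end{proof}

\begin{remark}
{\rm For $q_1=q_2=0$ we get $K=N/\sqrt{\log N}$. For $q_1=q_2=q/2$, the order of $K$ is $N/\sqrt{q+\log N}$ up to $q=N^{2/3}$, and $N^2/q^2$ beyond. In the first range the gain is due to the small ratios: taking $q_1=0$ does not change the order. This asymmetry relies on exact arithmetic, in which CG removes each large outlier in one step.}
\end{remark}

\subsection{Overall cost of a system}

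We finally compare the update with arbitrary solvers. In parts (ii) and (iii) below the solver may also be given $h$, $c$ and both iterates.

\begin{theorem}\label{th:cost}
Let $L=\log(1/\varepsilon)$ and $\log2\le L\le N$.
\begin{enumerate}
\item[{\rm (i)}] Let $j=\lceil N^{2/3}L^{1/3}\rceil$. If $j<n/2$, the update with $q_1=q_2=j$, followed by CG, reaches error $\varepsilon$ with $O(j)$ calls in total.
\item[{\rm (ii)}] Every $(k_0,k,\varepsilon)$-solver for the central instances satisfies
$$
k_0+k=\Omega(n)\qquad\mbox{or}\qquad k\,(k_0+k)^2=\Omega(N^2L).
$$
Hence the optimal worst-case number of calls is of order $\min\{n,\,N^{2/3}L^{1/3}\}$.
\item[{\rm (iii)}] If $3\le N\le n$, every black-box $(k_0,k,1/2)$-solver for the central instances satisfies $k_0+k=\Omega(N/\sqrt{\log N})$. CG with the unchanged seed attains this order.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{th:cond} and (\ref{cheb}), $O((1+N^2/j^2)L)=O(j)$ iterations suffice. Building the update takes at most $4j$ calls.

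(ii) Choose $d$ and $a=1/b$ as in (\ref{param}), and write $\delta=\delta(b/a)$. Then $b=1+2/(\eu^\delta-1)\le1+2/\delta$, so
$$
\psi(a)=\psi(b)\le\sqrt b-1\le\sqrt{2/\delta}=16\sqrt{k/L}.
$$
Suppose that $8d<n$ and $128\,d\sqrt{k/L}\le N$. Then Lemma~\ref{lem:real} applies to $A_0=A_U$ and $\Lambda_0=\dg(bI_{2d},aI_{2d})$, for every $U$. In the resulting instances $S=\dg(S_U,S_1)$. Neither $S_1$ nor the data given to the solver depend on $U$, and each call takes at most one product with $U$ or $U^T$. This contradicts Theorem~\ref{th:model}, and so one of the two alternatives holds. The last assertion follows from (i) and from the fact that $m\le n$ calls determine $A$.

(iii) Let $t=k_0+k$. We use Theorem~\ref{th:model} with the parameters $(0,2t,1/2)$, so that $d=1200\,t$. We set $b=1+\log d$ and determine $a$ from (\ref{param}).

The eigenvalue arguments of a Haar unitary matrix form a determinantal process on $(-\pi,\pi]$, whose kernel is positive semidefinite with diagonal $d/(2\pi)$ (see, e.g., \cite[Chapter~3]{me}). By Hadamard's inequality, the probability that $[-\theta,\theta]$ contains at least $i$ of them is at most $(d\theta/\pi)^i/i!$. For $\theta=i/(20d)$ this is at most $20^{-i}$. Let $\theta_1\le\dots\le\theta_d$ be the absolute values of the arguments. It follows that the set
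$$
{\cal U}=\{U:\ \theta_i\ge i/(20d)\ \mbox{ for all } i\}
$$
has measure at least $18/19>15/16$. By (\ref{SUfact}), the eigenvalues of $S_U$ are
$$
\lambda_i=a\cos^2(\theta_i/2)+b\sin^2(\theta_i/2),\qquad i=1,\dots,d,
$$
each taken twice. For $U\in{\cal U}$ they satisfy $g_i\le\lambda_i\le b$, where $g_i=b\,(i/(20\pi d))^2$.

Let $\Lambda_0$, of order $4d$, contain one pair of diagonal entries $(g_i,b)$ for each of these $2d$ eigenvalues. This matrix does not depend on $U$, and the sum of $\psi$ over its entries is at most
$$
4d\sqrt b+4\sum_{i=1}^dg_i^{-1/2}\le4d\sqrt b+\frac{80\pi d\,(1+\log d)}{\sqrt b}\le256\,d\sqrt{1+\log d}.
$$
Let $U\in{\cal U}$. As in the proof of Theorem~\ref{th:main}, we choose in each coordinate pair a unit vector whose Rayleigh quotient is the corresponding eigenvalue. This gives a matrix $Z$ with orthonormal columns such that $S_U=WZ^T\Lambda_0ZW^T$ for an orthogonal matrix $W$.

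Suppose that $512\,d\sqrt{1+\log d}\le N$. Then $8d<n$, and Lemma~\ref{lem:real} applies to $A_0=WZ^T$. It gives central instances with $\Sseed=I$ and $S=\dg(S_U,S_1)$, where neither $S_1$ nor the data given to the solver depend on $U$. Each black-box call takes at most two products with $U$ or $U^T$, which contradicts Theorem~\ref{th:model}. Hence $d\sqrt{1+\log d}>N/512$, and so $t=\Omega(N/\sqrt{\log N})$. The matching upper bound is Theorem~\ref{th:cg} with $q_1=q_2=0$.
\end{proof}

\section{Conclusion\label{sec5}}

We have shown that correcting a seed Schur complement in the columns with extreme weight ratios is, for every pair of weights and up to constant factors, a worst-case optimal use of its factorization. After the duality gap is halved along the central path, it lowers the cost of a system from order $n/\sqrt{\log n}$ to order $n^{2/3}$. No solver based on products with $A$ and $A^T$ and solves with the seed does better, and no black-box solver improves on plain reuse.

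These are worst-case statements in exact arithmetic. Their constants are large and have not been optimized, and we report no numerical experiments. The cost model ignores dense work on the low-rank terms. It does not cover methods that inspect the entries of $A$, such as a new sparse factorization. The lower bounds concern arbitrary right-hand sides, and they do not limit optimization methods that avoid the new system altogether, such as that of \cite{mm}, which obtains the next central point from the projection at the current one. Finally, for nondiagonal $Q$ our results give the cost of applying the exact CP. The optimal cost of the full KKT system, as a function also of the quality of the diagonal approximation $G$, is not determined here.

\end{document}
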